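\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Information transfer by diffuse waves between arrays
with a prescribed minimum spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At small signal to noise ratio $S/N$, a diffuse-wave channel between two
linear arrays is known to reach a capacity per receiver of order
$(S/N)^{1/2}$ when the elements are much closer than the wavelength
$\lambda=2\pi/k$. We maximize the average capacity over all identical arrays
of $n$ elements that are at least a distance $d$ apart. We use the usual
Gaussian model, with mean free path $\ell$, uncoupled point elements, and a
fixed sum of squared source amplitudes. For $S/N\le1$, $k\ell\ge1$, and
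bounded $kd$, the maximum is found up to a constant factor on a line, in a
plane, and in space. At $d=\lambda/2$, $k\ell=\infty$, and $n\to\infty$, its
order per receiver is $S/N$, $(S/N)^{2/3}$, and $(S/N)^{1/2}$, respectively.
Finite arrays have further regimes, with exponents $6/7$ in a plane and $4/5$
in space. In space, even a large spacing can cost nothing. If $S/N\to0$ and
$1\le kd\ll\min\{n^{1/6}(S/N)^{1/4},(k\ell)^{1/3}(S/N)^{1/6}\}$, suitable
dilute arrays achieve a fraction tending to one of the capacity of the best
identical arrays with unrestricted spacing. Far above this threshold no array
achieves the square-root law.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Multiple scattering allows many independent signals to be sent between two
antenna arrays at the same frequency \cite{fosc,telatar}. The resulting
capacity depends on the spatial correlations of the scattered field, and hence
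on the positions of the antennas. Moustakas \textit{et al.}\ \cite{mous}
compared linear, square, and cubic half-wavelength arrays at a large signal to
noise ratio $S/N$ and found the cubic ones to be the worst. Skipetrov
\cite{skip} treated equally spaced linear arrays at every $S/N$ and showed
that correlations help when the signal is weak. For $S/N<3.35$ the best
spacing $a$ is given by $ka\simeq1.72\,(S/N)^{1/2}$. It yields
$0.92\,(S/N)^{1/2}$ bits per receiver, whereas uncorrelated elements yield
only an amount proportional to $S/N$. The price is a very small spacing, less
than $0.03\lambda$ at $S/N=10^{-2}$.

Later work established the role of the largest eigenvalue of the transmit
correlation matrix at low power \cite{tulino}. Spacings adapted to $S/N$ give
similar square-root laws for sparse multipath channels \cite{sayeed} and for
deterministic line-of-sight channels, where they are asymptotically optimal
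among all geometries \cite{do}. In a diffuse field, planar and volume arrays
have been modeled in detail \cite{pizzo}, and positions have been optimized
inside a given aperture \cite{muh,wu}. To our knowledge, the largest capacity
compatible with a given minimum spacing has not been determined.

The same correlation matrix governs cooperative emission by atoms. It is known
there that its largest eigenvalue grows as $n^{(D-1)/2D}$ for
$D$-dimensional arrays of $n$ atoms with equal sides \cite{mok}, and that this
growth is set by the optical depth \cite{rusconi}. The spectra of dilute
random clouds were studied in Refs.\ \onlinecite{goetschy,viggiano}. In
harmonic analysis, Frank and Sabin \cite{frank} obtained sharp Schatten-class
bounds for the analogous integral operators. These works guide our analysis.
The capacity, however, depends on a whole group of eigenvalues whose number
changes with $S/N$, and reaching its maximum requires control of their actual
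values.

Here we ask how far the spacing of Ref.\ \onlinecite{skip} can be increased,
within the same model, without losing the square-root law. For large arrays in
a weakly scattering medium the answer is as follows. On a line only a constant
factor can be gained, even with unequal spacings. In a plane the exponent
$1/2$ in the spacing can be lowered to $1/4$ and no further. In three
dimensions the elements can be arbitrarily many wavelengths apart, and the
relative loss of capacity still vanishes as $S/N\to0$.

Section \ref{bounded} gives the order of the maximum capacity for $S/N\le1$
when the minimum spacing is at most a fixed number of wavelengths. In Sec.\
\ref{dilute} we construct the dilute arrays and locate the spacing at which
they cease to work. The scope of the results is discussed in Sec.\
\ref{concl}. The proofs are given in Appendices \ref{appA}--\ref{appC}.

\section{Maximum capacity at a given minimum spacing}
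\label{bounded}

\subsection{General definitions}

An array is a set $X$ of $n$ points. Its correlation matrix $K=K_X$ is
\cite{shapiro,skip}
\begin{equation}
K_{xy}=\frac{\sin kr}{kr}\,e^{-r/2\ell},\qquad r=|x-y|,\quad x,y\in X,
\label{kernel}
\end{equation}
where $\ell=\infty$ is allowed. The transmitting and receiving arrays are
identical. Their normalized Green matrix is $G=K^{1/2}WK^{1/2}$, where $W$ has
independent standard complex Gaussian entries. This model describes arrays
that are small compared with the distance between them, and we take it as
given for arrays of any size. The receivers know $G$, and the transmitters
know only $K$. With $\rho=S/N$, the average capacity in nats is
\begin{equation}
\langle C\rangle=\max_{Q\succeq0,\ \Tr Q\le\rho}
\left\langle\ln\det\left(I+GQG^+\right)\right\rangle .
\label{cap}
\end{equation}
This is the definition of Ref.\ \onlinecite{skip}, with the factor $\rho/n$
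absorbed in the signal covariance $Q$.

We call an array \textit{$d$-separated} if any two of its points are at least
$d$ apart. For $D=1,2,3$, let $C_D$ be the supremum of $\langle C\rangle$ over
all $d$-separated arrays of $n$ points in $\mathbb R^D\subset\mathbb R^3$. The
medium is always three-dimensional. The \textit{gain} is $g_D=C_D/(n\rho)$.
For comparison, uncorrelated elements give $\langle C\rangle\le n\rho$.
Finally, $C_*$ is the maximum of Eq.\ (\ref{cap}) over all positive
semidefinite $n\times n$ matrices $K$ of trace $n$. It bounds the capacity
between identical arrays of any shape and spacing.

For uncorrelated elements and $n\to\infty$, it is known \cite{telatar,verdu}
that $Q=(\rho/n)I$ is optimal and that $\langle C\rangle/n\to c(\rho)$, where
\begin{equation}
c(s)=2\ln(1+v)-\frac{v}{1+v},\qquad v=\frac{\sqrt{1+4s}-1}{2}.
\label{iid}
\end{equation}
In this notation, the result of Ref.\ \onlinecite{skip} for a long linear
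array with $ka\le\pi$ and $k\ell=\infty$ reads
\begin{equation}
\langle C\rangle/n=c(\rho t^2)/t,\qquad t=\pi/ka .
\label{linear}
\end{equation}
It corresponds to a flat spectrum, in which $n/t$ eigenvalues of $K$ equal $t$
and the others vanish. The constant $0.92$ quoted above is
$\max_s c(s)/\sqrt s\simeq0.637$, converted to bits.

\subsection{Linear, planar, and three-dimensional arrays}

\begin{theorem}
\label{th1}
Fix $\Delta\ge1$. Let $n\ge1$, $0<\rho\le1$, $1\le k\ell\le\infty$, and
$0<kd\le\Delta$. Put $q=(kd)^{-D}$ and $h=\min\{\rho^{-1/2},n\}$. Then
\begin{align}
g_1&\asymp\min\{h,\ q\},\label{g1}\\
g_2&\asymp\min\left\{h,\ (q/\rho)^{1/3},\ (q^4n/\rho)^{1/7},\
(q^2n)^{1/3},\ q(k\ell)^{1/2}\right\},\label{g2}\\
g_3&\asymp\min\left\{h,\ (q^2n/\rho)^{1/5},\ (qn)^{1/2},\
qk\ell\right\},\label{g3}
\end{align}
where $\asymp$ means that the ratio of the two sides lies between positive
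constants depending only on $\Delta$.
\end{theorem}

The proof is in Appendix \ref{appB}. Consider first $k\ell=\infty$ and
$n\to\infty$. The square-root law $g_D\asymp\rho^{-1/2}$ holds on a line if
and only if $kd\lesssim\rho^{1/2}$, and in a plane if and only if
$kd\lesssim\rho^{1/4}$. At the customary minimum spacing $d=\lambda/2$,
\begin{equation}
C_1/n\asymp\rho,\qquad C_2/n\asymp\rho^{2/3},\qquad C_3/n\asymp\rho^{1/2}.
\end{equation}
At finite $n$ an intermediate regime appears. For example, at $d=\lambda/2$
and $k\ell=\infty$,
\begin{equation}
\frac{C_3}{n}\asymp
\begin{cases}
\rho^{1/2}, & n^{-2/3}\le\rho\le1,\\
n^{1/5}\rho^{4/5}, & n^{-3/2}\le\rho\le n^{-2/3},\\
n^{1/2}\rho, & \rho\le n^{-3/2}.
\end{cases}
\label{three}
\end{equation}
The intermediate exponent for planar arrays is $6/7$.

Equation (\ref{three}) has a simple qualitative explanation. Measure lengths
in wavelengths and fill a rod of length $R$ and width $H$ with $n\sim RH^2$
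elements. A wave traveling along the rod has an eigenvalue of order $R$. The
number of such waves is the square of the Fresnel number, $m\sim(H^2/R)^2$.
They carry about $m\ln(1+n\rho R/m)$ nats, so it pays to lengthen the rod
until $m\sim n\rho R$, that is, until $R\sim(n/\rho)^{1/5}$. At
$\rho\sim n^{-2/3}$ this rod is a cube, and for stronger signals it should be
replaced by several smaller cubes. At $\rho\sim n^{-3/2}$ it supports a single
mode, and further lengthening does not help.

\section{Capacity of dilute arrays}
\label{dilute}

\subsection{A cloud with a nearly flat spectrum}

We now let $kd$ be large. Every off-diagonal entry of $K$ is then at most
$1/kd$ in modulus, but many weak correlations can still produce large
eigenvalues. In geometrical optics, the eigenvalue attached to a ray is
proportional to the density of elements integrated along it. To imitate the
flat spectrum behind Eq.\ (\ref{linear}), we therefore use the classical
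density whose integral is the same along every chord of a ball,
\begin{equation}
f(x)=\frac{1}{\pi^2R^2\sqrt{R^2-|x|^2}},\qquad |x|<R .
\label{density}
\end{equation}
Drawing points from $f$ and discarding those that are too close gives the
following result. It is proved in Appendix \ref{appC}, together with the two
theorems below.

\begin{lemma}
\label{cloud}
Let $t\ge1$, $kd\ge1$, $R$, and $\ell$ vary so that $t(kd)^3/(kR)\to0$ and
$R/\ell\to0$. There are an integer $m=[1+o(1)](kR)^2$ and a $d$-separated
array of at most $t(kR)^2$ points in a ball of radius $R$ whose $m$ largest
eigenvalues $\kappa_i$ (completed by zeros if necessary) satisfy
\begin{equation}
\frac1m\sum_{i=1}^m\frac{\kappa_i}{t}=1+o(1),\qquad
\frac1m\sum_{i=1}^m\left(\frac{\kappa_i}{t}-1\right)^2\le\frac1t+o(1).
\label{flat}
\end{equation}
\end{lemma}

\subsection{Capacity at a fixed signal to noise ratio}

A collection of such clouds recovers an explicit fraction of the capacity
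(\ref{linear}).

\begin{theorem}
\label{th2}
Fix $\rho>0$ and $t\ge1$. Let $n\to\infty$ with $kd\ge1$,
$kd/n^{1/6}\to0$, and $kd/(k\ell)^{1/3}\to0$. Then
\begin{equation}
\liminf\frac{C_3}{n}\ge\left(1-\frac{1}{2\sqrt t}\right)^2
\frac{c(\rho t^2)}{t}.
\label{fixed}
\end{equation}
\end{theorem}

For $\rho=10^{-2}$ and $t=18$, the right-hand side is about $0.0496$, while
uncorrelated elements give $c(\rho)\simeq0.0099$. At this signal level and
$k\ell=\infty$, a fivefold gain thus survives any fixed minimum spacing,
provided that the array is large enough.

\subsection{Maximum capacity and critical spacing at $S/N\to0$}

At low power the useful eigenvalues are of order $\rho^{-1/2}$, and their
relative spread in Eq.\ (\ref{flat}) vanishes. Clouds with different $t$,
together with isolated elements, can then replace any correlation matrix.
Define the critical spacing $d_{\rm c}$ by
\begin{equation}
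kd_{\rm c}=\min\left\{n^{1/6}\rho^{1/4},\ (k\ell)^{1/3}\rho^{1/6}\right\}.
\label{dc}
\end{equation}

\begin{theorem}
\label{th3}
{\rm(a)} Let $\rho\to0$, and let $n$, $\ell$, and $d$ vary in any way such
that $kd\ge1$ and $d/d_{\rm c}\to0$. Then
\begin{equation}
\frac{C_3}{C_*}\to1,\qquad
\liminf\frac{C_3}{n\sqrt\rho}\ge\max_{s>0}\frac{c(s)}{\sqrt s}.
\label{lossless}
\end{equation}
{\rm(b)} For all $n$, $\rho$, $\ell$, and all $d\ge d_{\rm c}$,
\begin{equation}
\frac{C_3}{n\sqrt\rho}\le\sqrt\rho+5\left(\frac{d_{\rm c}}{d}\right)^{2/3}.
\label{converse}
\end{equation}
\end{theorem}

By part (a), dilute arrays deliver at least the $0.92\,(S/N)^{1/2}$ bits per
receiver of Ref.\ \onlinecite{skip}, and no other pair of identical arrays is
better to leading order. By part (b), the order of $d_{\rm c}$ cannot be
improved by any arrangement, whether periodic or not.

\section{Conclusion}
\label{concl}

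In the Gaussian model of Eqs.\ (\ref{kernel}) and (\ref{cap}), the square-root
law needs subwavelength spacing on a line and in a plane, but not in space.
For bounded $kd$, $k\ell\ge1$, and $S/N\le1$, Eqs.\ (\ref{g1})--(\ref{g3})
give the best capacity over all geometries up to a constant factor. As
$S/N\to0$, three-dimensional arrays with $1\le kd\ll kd_{\rm c}$ lose nothing
to leading order, while for $d\gg d_{\rm c}$ the law fails. We have not
determined the constants in Theorem \ref{th1}, nor the exact order of $C_3$
when $d$ greatly exceeds both $\lambda$ and $d_{\rm c}$.

As in Refs.\ \onlinecite{mous,skip}, the elements do not scatter the field,
and the constraint on $\Tr Q$ limits the source amplitudes. If the radiated
power is limited instead, so that $\Tr KQ\le\rho$, Jensen's inequality gives
$\langle C\rangle\le n\rho$ for dense and dilute arrays alike (compare Ref.\
\onlinecite{wallace}). Our results therefore concern weakly coupled elements.

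\appendix

\section{Inequalities for the average capacity}
\label{appA}

In all Appendices we set $k=1$. The operator and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_F$, and $E$ denotes averages other than that over
$W$. For positive semidefinite matrices of any sizes, define
\begin{equation}
\Phi(A,M)=\left\langle\ln\det\left(I+M^{1/2}W^+AWM^{1/2}\right)\right\rangle,
\qquad
\cC(A,B)=\max_{Q\succeq0,\ \Tr Q\le\rho}\Phi(A,B^{1/2}QB^{1/2}).
\end{equation}
Thus $\langle C\rangle=\cC(K,K)$ and $\Phi(A,M)=\Phi(M,A)$.

By unitary invariance, both functions depend only on the nonzero eigenvalues
of their arguments. In each argument they are nondecreasing and subadditive.
Multiplying one argument by $\theta\in[0,1]$ leaves at least a fraction
$\theta$ of their value. These are standard properties of
$T\mapsto\ln\det(I+T)$. They apply to $B$ because $B^{1/2}QB^{1/2}$ has the
same spectrum as $Q^{1/2}BQ^{1/2}$.

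If several arrays are moved far apart, the matrix of their union tends to the
direct sum of their matrices. Since $\cC$ is continuous, such direct sums may
be used to bound $C_D$ from below. In particular, $p$ isolated points
contribute a block $I_p$.

\textit{Upper bounds.} With $\sigma=\rho\Tr A$, we have
\begin{equation}
\cC(A,B)\le\min\left\{\sigma\|B\|,\ (\sigma\|B\|_F)^{2/3},\
(\sigma\Tr B)^{1/2}\right\}.
\label{norms}
\end{equation}
Indeed, take $B=\diag(\beta_i)$. Jensen's and Hadamard's inequalities give
$\Phi\le\sum_i\ln(1+\beta_iQ_{ii}\Tr A)$. Now use $\ln(1+z)\le z^\alpha$ for
$\alpha=1,2/3,1/2$, followed by H\"older's inequality.

If $A$ or $B$ has rank at most $r$, where $r>0$ need not be an integer, then
\begin{equation}
\cC(A,B)\le2r\ln\left[1+(\sigma\Tr B)^{1/2}/r\right].
\label{rank}
\end{equation}
To see this, put $G=A^{1/2}WB^{1/2}$. The matrix $GQ^{1/2}$ has at most $r$
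nonzero singular values $s_i$, and $\sum_is_i\le\sqrt\rho\,\|G\|_F$. The bound
follows from $\ln(1+s^2)\le2\ln(1+s)$, concavity, and
$\langle\|G\|_F^2\rangle=\Tr A\Tr B$.

\textit{Uncorrelated receivers.} If $B$ has rank at most $m$ and $p>m$, then
\begin{align}
\cC(A\oplus I_p,B)&\ge\cC(A\oplus A',B)
\quad\text{whenever }\Tr A'\le p-m,\label{replace}\\
\cC(I_p,tI_m)&\ge m\ln[1+(p-m)\rho t/m].\label{wishart}
\end{align}
We may take $B$ and $M=B^{1/2}QB^{1/2}$ to be $m\times m$. Split $W$ into the
rows $W_1$ and $W_2$ belonging to $A$ and $A'$. At fixed $W_1$, the logarithm
in $\Phi(A\oplus A',M)$ is a term independent of $A'$ and $W_2$, plus
\begin{equation*}
F(T)=\ln\det(I+V^+TV),\qquad T=W_2^+A'W_2,\qquad
V=M^{1/2}\left(I+M^{1/2}W_1^+AW_1M^{1/2}\right)^{-1/2}.
\end{equation*}
The function $F$ is nondecreasing and concave, so its average over $W_2$ is at
most $F(I\Tr A')$. It is also convex in $Z=T^{-1}$ \cite{diggavi}. Indeed,
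$F=\ln\det(Z+VV^+)-\ln\det Z$, and its second derivative in a Hermitian
direction $H$ is $\Tr(Z^{-1}H)^2-\Tr[(Z+VV^+)^{-1}H]^2\ge0$. For $A'=I_p$ the
complex inverse Wishart mean is $\langle T^{-1}\rangle=I/(p-m)$, so the
average of $F$ is at least $F[(p-m)I]$. This proves Eq.\ (\ref{replace}).
Taking $A=0$ and $Q=(\rho/m)I$ proves Eq.\ (\ref{wishart}).

\textit{Unequal eigenvalues.} If $z_1,\ldots,z_p\in[0,1]$ have mean $\bar z$,
then
\begin{equation}
\Phi(\diag z,M)\ge\bar z\,\Phi(I_p,M).
\label{unequal}
\end{equation}
Let $v_i$ be the columns of $M^{1/2}W^+$. Adding one term at a time gives
\begin{equation*}
\ln\det\Big(I+\sum_iz_iv_iv_i^+\Big)
=\sum_i\ln\Big[1+z_iv_i^+\Big(I+\sum_{j<i}z_jv_jv_j^+\Big)^{-1}v_i\Big]
\ge\sum_iz_i\ln\Big[1+v_i^+\Big(I+\sum_{j<i}v_jv_j^+\Big)^{-1}v_i\Big].
\end{equation*}
Averaging over $W$ and over permutations of the $z_i$ gives Eq.\
(\ref{unequal}).

\section{Maximum capacity at bounded $kd$}
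\label{appB}

Here we prove Theorem \ref{th1}. All implied constants depend only on
$\Delta$. Put $\gamma=(D-1)/2$ and
\begin{equation}
R_1=(\rho q^2)^{-1/(\gamma+1)},\qquad
R_2=\left(\frac{n}{\rho q^3}\right)^{1/(3\gamma+2)},\qquad
R_3=\left(\frac nq\right)^{1/(\gamma+1)}.
\end{equation}
With $R=\min\{R_1,R_2,R_3,\ell\}$ and $t=qR^\gamma$, the theorem states that
$g_D\asymp\min\{h,t\}$. Equation (\ref{norms}) always gives $g_D\le h$.

Since $\rho\le h^{-2}$ and $n\ge h$, we have $R\ge1$ if $q\le h$, and
$R^\gamma\ge h/q$ if $q>h$. It is enough to prove $g_D\asymp t$ for $q\le h$.
Indeed, if $q>h$ then $t\ge h$, and increasing $d$ until $q=h$ reduces the
required bound $g_D\gtrsim h$ to the first case. We therefore assume
$1\le R\le\ell$.

\subsection{Decomposition of the correlation matrix}

Let $\omega$ be uniform on the unit sphere. Let $Z$ be an independent Cauchy
vector, $Ee^{iZ\cdot x}=e^{-|x|}$, and let $\Pi$ be the projection onto
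$\mathbb R^D$. Equation (\ref{kernel}) means that
\begin{equation}
u^+Ku=E|\hat u(\zeta)|^2,\qquad
\hat u(\zeta)=\sum_{x\in X}u_xe^{-i\zeta\cdot x},\qquad
\zeta=\Pi\left(\omega+\frac{Z}{2\ell}\right).
\label{spectral}
\end{equation}
A unit cube contains $\lesssim q$ points of a $d$-separated array. Bounding
the indicator of a ball by a Gaussian, we obtain for every $\zeta_0$ the
large-sieve inequality
\begin{equation}
\int_{|\zeta-\zeta_0|\le1}|\hat u(\zeta)|^2\,d\zeta
\lesssim\sum_{x,y}|u_x||u_y|e^{-|x-y|^2/4}\lesssim q\|u\|^2 .
\label{sieve}
\end{equation}

The probability that $\Pi\omega$ lies in a given ball of radius $s$ is
$\lesssim s^{\gamma+1}$. For $D=3$ this is the area of a cap. For $D=1$ it
holds because $\Pi\omega$ is uniform on $[-1,1]$. For $D=2$ it follows by
integrating the density $(2\pi)^{-1}(1-|\zeta|^2)^{-1/2}$, since a small ball
near the unit circle lies in a polar rectangle with sides $O(s)$.

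Let $\ell<\infty$ and $\epsilon=1/2\ell$. The vector $\epsilon\Pi Z$ has
density $\mathrm{const}\cdot\epsilon(\epsilon^2+|\zeta|^2)^{-\gamma-1}$.
Summing over dyadic shells, we find that the density $w$ of $\zeta$ obeys
\begin{equation*}
w\lesssim\sum_{j\ge0}\epsilon\,(2^j\epsilon)^{-2\gamma-2}
(2^j\epsilon)^{\gamma+1}\lesssim\ell^\gamma .
\end{equation*}
Also $w\lesssim|\zeta|^{-D-1}$ for $|\zeta|\ge2$. Covering $\mathbb R^D$ by
unit balls and using Eq.\ (\ref{sieve}) gives
\begin{equation}
\|K\|\lesssim q\ell^\gamma .
\label{opnorm}
\end{equation}

The matrix $e^{-|x-y|/2\ell}$ is positive semidefinite with unit diagonal.
Entrywise multiplication by it therefore preserves positivity and the trace,
and does not increase the norm. Define $K'_{xy}=K_{xy}e^{-|x-y|/2R}$ and
$K''=K-K'$. We apply Eq.\ (\ref{opnorm}) with $R$ in place of $\ell$, and note
that $|K''_{xy}|\le1/2R$. For every $d$-separated $X\subset\mathbb R^D$ and
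every $\ell\le\infty$, this gives
\begin{equation}
K=K'+K'',\qquad K'\succeq0,\qquad\|K'\|\lesssim qR^\gamma,\qquad
\|K''\|_F\le\frac{|X|}{2R}.
\label{split}
\end{equation}
This splitting by distance is that of the Stein--Tomas argument \cite{tomas}.

\subsection{Upper bound}

Equation (\ref{split}) is valid with any length $\ge1$ in place of $R$. For
$D=1$, letting this length tend to infinity gives $\|K\|\lesssim q$, and hence
$g_1\lesssim t$ by Eq.\ (\ref{norms}). For any $D$, if $R=\ell$, then Eq.\
(\ref{opnorm}) gives $g_D\lesssim t$.

Next, $K\preceq K'+K''_+$, where $K''_+$ is the positive part of $K''$.
Subadditivity and Eq.\ (\ref{norms}) give
\begin{equation}
g_D\lesssim t+\min\left\{\frac nR,\
\left(\frac{n}{\rho R^2}\right)^{1/3}\right\}.
\end{equation}
The first entry of the minimum equals $t$ if $R=R_3$, and the second equals
$t$ if $R=R_2$.

It remains to treat $R=R_1$. For $D=3$ we then have $t=\rho^{-1/2}\ge g_3$.
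For $D=2$, split the average (\ref{spectral}) at $\ell=\infty$ into the parts
$|\omega_3|\ge R^{-1/2}$ and $|\omega_3|<R^{-1/2}$. The first part has density
at most $R^{1/2}$ on the unit disk, so its matrix has norm $\lesssim qR^{1/2}$
by Eq.\ (\ref{sieve}). The second matrix has trace $nR^{-1/2}$. Both are
positive semidefinite, and all these properties survive the damping. Hence
$g_2\lesssim qR^{1/2}+(\rho R^{1/2})^{-1/2}=2t$.

\subsection{Lower bound}

We use a many-mode version of Knapp's example from restriction theory (see
Refs.\ \onlinecite{tomas,frank}). For $\sqrt R\le H\le R$, let $Y$ consist of
the points of $d\mathbb Z^D$ in the box $[0,R)\times[0,H)^{D-1}$. Then
$|Y|\asymp qRH^{2\gamma}$. We claim that $K_Y$ has
$\gtrsim(H^2/R)^{2\gamma}$ eigenvalues of size $\gtrsim t$.

Put $n_\perp=\lceil H/d\rceil$. Consider the plane waves
$u_x=|Y|^{-1/2}e^{i\xi\cdot x}$ with
\begin{equation*}
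\xi=\left(\sqrt{1-|\eta|^2},\,\eta\right),\qquad
\eta=\frac{2\pi\nu}{dn_\perp},\qquad\nu\in\mathbb Z^{D-1},\qquad
0\le\nu_j<\min\left\{n_\perp,\frac{H^2}{100R}\right\}.
\end{equation*}
They are orthonormal, their number is $m_0\gtrsim(H^2/R)^{2\gamma}$, and
$|\eta|\le H/8R$. For $D=1$ there is one wave, with $\xi=1$.

Fix one of the waves. Write $\omega=(\omega_1,y',y'')$ with
$y'\in\mathbb R^{D-1}$ and $y''\in\mathbb R^{3-D}$. The event
\begin{equation*}
|Z|\le1,\qquad\omega_1>0,\qquad|y'-\eta|\le\frac1{8H},\qquad
|y''|\le\frac1{8\sqrt R}
\end{equation*}
has probability $\gtrsim H^{-2\gamma}R^{\gamma-1}$. On this event,
$|\omega_1-\xi_1|\le\big||y'|^2+|y''|^2-|\eta|^2\big|\le1/16R$. Since
$H\le R\le\ell$, it follows that $|\zeta_1-\xi_1|\le1/R$ and
$|\zeta_j-\xi_j|\le1/H$ for $j>1$. The sum $\hat u(\zeta)$ factorizes into
$D$ sums, each with phases in an interval of length at most one. Thus
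$|\hat u(\zeta)|^2\gtrsim|Y|$, and Eq.\ (\ref{spectral}) gives
$u^+K_Yu\gtrsim t$.

Let $M$ be the compression of $K_Y$ to the span of the waves. We have shown
that $\Tr M\gtrsim m_0t$. By Eq.\ (\ref{split}),
$\|M\|_F\lesssim\sqrt{m_0}\,t+qH^{2\gamma}\lesssim\sqrt{m_0}\,t$. The
eigenvalues of $M$ that exceed half their mean carry at least half the trace.
By the Cauchy--Schwarz inequality, their number is at least
$(\Tr M)^2/(4\|M\|_F^2)\gtrsim m_0$. The claim follows by interlacing.

We now choose the boxes. If $n\le qR^D$, take one box with
$qRH^{2\gamma}=n$. Such an $H\in[\sqrt R,R]$ exists because $R\le R_3$. The
number of large eigenvalues is $\gtrsim n^2/(q^2R^{2\gamma+2})$, and this is
at least $n\rho t$ because $R\le R_2$. If $n>qR^D$, take
$\lceil n/(qR^D)\rceil$ distant boxes with $H=R$. The number of large
eigenvalues is $\gtrsim n/(qR)$, and this is at least $n\rho t$ because
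$R\le R_1$. In both cases we have an array, again denoted by $Y$, with
$\lesssim n$ points and $m\gtrsim n\rho t$ eigenvalues of size $\gtrsim t$.

Let $n\ge4$ and $p=\lfloor n/2\rfloor$. Since $\rho t\le1/(qR)\lesssim1$, we
can decrease $m$ so that $1\le m\le p/2$ while keeping $m\gtrsim n\rho t$.
Equation (\ref{wishart}) then gives $\cC(I_p,K_Y)\gtrsim n\rho t$. Cut $Y$
into a bounded number of pieces $Y_j$ of at most $p$ points each. Write
$K_Y=V^+V$, and let $V_j$ consist of the columns belonging to $Y_j$. Then
$VV^+=\sum_jV_jV_j^+$ and $K_{Y_j}=V_j^+V_j$. By subadditivity, some piece has
$\cC(I_p,K_{Y_j})\gtrsim n\rho t$. Adding $n-|Y_j|\ge p$ isolated points to
this piece and using monotonicity gives $C_D\gtrsim n\rho t$.

If $n\le3$, then $t\le qR^{\gamma+1}\le3$, and a single transmitter and
receiver already give $C_D\gtrsim\rho$. This completes the proof.

\section{Spectrum and capacity of dilute arrays}
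\label{appC}

\subsection{Proof of Lemma \ref{cloud}}

The hypotheses imply $R\to\infty$. We first take $\ell=\infty$ and draw
$n_0=\lfloor tR^2\rfloor$ independent points from the density
(\ref{density}). This density is the projection of the uniform measure on a
sphere of radius $R$ in $\mathbb R^4$. Its Fourier transform is therefore
$\hat f(\xi)=2J_1(R|\xi|)/(R|\xi|)$. For independent uniform unit vectors
$\omega$ and $\omega'$, the distance $s=|\omega-\omega'|$ has density $s/2$ on
$[0,2]$. For two different sample points we obtain
\begin{equation}
EK_{xy}^2=E|\hat f(\omega-\omega')|^2
=\frac2{R^2}\int_0^{2R}\frac{J_1(z)^2}{z}\,dz\le\frac1{R^2},
\end{equation}
because $\int_0^\infty J_1(z)^2dz/z=1/2$. Thus $E\|K\|_F^2\le n_0(1+t)$.

Discard every point that has a neighbor closer than $d$. Put
$\delta=td^3/R\to0$, so that $d\le\delta R$. A point has
$|x|>(1-2\delta)R$ with probability $O(\sqrt\delta)$. Otherwise
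$f\le(\pi^2R^3\sqrt\delta)^{-1}$ within distance $d$ of it, and the expected
number of its neighbors is at most $\sqrt\delta$. The discarded fraction
$\phi$ therefore has mean $O(\sqrt\delta)$. Hence some realization satisfies
\begin{equation*}
\frac{\|K\|_F^2}{n_0(1+t)}+\delta^{-1/4}\phi\le1+O(\delta^{1/4}).
\end{equation*}
Discarding points cannot increase $\|K\|_F$. We obtain a $d$-separated array
$X$ with
\begin{equation}
|X|=[1-o(1)]\,tR^2,\qquad\|K_X\|_F^2\le[1+o(1)]\,t(1+t)R^2 .
\label{moments}
\end{equation}

Next we show that about $R^2$ eigenvalues carry almost all the trace. The
matrix $K_X$ is the Gram matrix of the unit vectors
$e_x(\omega)=e^{i\omega\cdot x}$ in $L^2$ of the sphere. In the expansion
$e^{ir\cos\vartheta}=\sum_ji^jJ_j(r)e^{ij\vartheta}$, a shift of the contour
gives $|J_j(r)|\le e^{R\sinh y-|j|y}$ for $0\le r\le R$ and $y>0$. Take
$y=R^{-1/3}$ and $\Lambda=\lceil R+\sqrt R\rceil$. The terms with
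$|j|>\Lambda$ sum to $O(R^{1/3}e^{-R^{1/6}})$. The other terms form a
polynomial of degree at most $\Lambda$ in $\cos\vartheta$. Each $e_x$ is thus
within $o(1)$ of the space of spherical harmonics of degree at most $\Lambda$,
whose dimension is $m=(\Lambda+1)^2$. The Ky Fan principle, applied to
$\sum_xe_xe_x^+$, gives
\begin{equation*}
[1-o(1)]\,|X|\le\sum_{i\le m}\kappa_i\le|X| .
\end{equation*}
This is the first relation in Eq.\ (\ref{flat}). The second follows by
expanding the square, since Eq.\ (\ref{moments}) gives
$m^{-1}\sum_{i\le m}(\kappa_i/t)^2\le1+1/t+o(1)$.

For finite $\ell$, each entry changes by a relative amount at most $R/\ell$.
The matrix then changes by $o(t\sqrt m)$ in Frobenius norm. By the
Hoffman--Wielandt inequality, Eq.\ (\ref{flat}) remains valid.

\subsection{Proof of Theorem \ref{th2}}

Choose $R$ with $d^3\ll R\ll\min\{\ell,\sqrt n\}$. Take
$\lfloor n/(tR^2)\rfloor$ distant copies of the cloud, and let the remaining
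points be isolated. Lemma \ref{cloud} describes $p=[1+o(1)]\,n/t$ eigenvalues
$\kappa_i$ of the direct sum. Put
\begin{equation*}
z_i=\min\{\kappa_i/t,1\}=\tfrac12\left(\kappa_i/t+1-|\kappa_i/t-1|\right).
\end{equation*}
By Eq.\ (\ref{flat}) and the Cauchy--Schwarz inequality,
$\bar z\ge1-1/(2\sqrt t)-o(1)$. Divide the power equally among these $p$
eigenvectors and apply Eq.\ (\ref{unequal}) to both arguments of $\Phi$:
\begin{equation*}
C_3\ge\Phi\left(t\diag z,\frac{\rho t}{p}\diag z\right)
\ge\bar z^2\,\Phi\left(I_p,\frac{\rho t^2}{p}I_p\right)
=\bar z^2p\,[c(\rho t^2)+o(1)].
\end{equation*}
This is Eq.\ (\ref{fixed}).

\subsection{Proof of Theorem \ref{th3}(a)}

Put $\tau=\rho^{-1/2}$ and $U=n/\tau$. The condition $d/d_{\rm c}\to0$ allows
us to choose $R$ with
\begin{equation}
\tau d^3\ll R\ll\min\{\ell,\sqrt U\}.
\label{window}
\end{equation}
In particular, $U\to\infty$. For fixed $s>0$, a multiple of a projection of
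rank $\lceil U/\sqrt s\rceil$ is admissible in the definition of $C_*$. By
Eq.\ (\ref{iid}),
\begin{equation}
\liminf C_*/U\ge\max_sc(s)/\sqrt s>0 .
\label{cstar}
\end{equation}

Let $K$ attain $C_*$. Fix $0<\epsilon<1/2$ and put $\theta=1-\epsilon$. Write
$K=K_{\rm s}\oplus K_{\rm m}\oplus K_{\rm l}$, where the three blocks contain
the eigenvalues below, inside, and above the interval
$[\epsilon\tau,\tau/\epsilon]$. The rank of $K_{\rm l}$ is at most
$\epsilon U$. The rank $m$ of $K_{\rm m}$ is at most $U/\epsilon=o(n)$.
Subadditivity and Eqs.\ (\ref{norms}) and (\ref{rank}) give
\begin{align}
C_*&\le\cC(K_{\rm m}\oplus K_{\rm s},K_{\rm m})+\cC(K,K_{\rm s})
+\cC(K,K_{\rm l})+\cC(K_{\rm l},K)\nonumber\\
&\le\cC(K_{\rm m}\oplus K_{\rm s},K_{\rm m})
+\epsilon U\,[1+4\ln(1+1/\epsilon)].
\label{trim}
\end{align}

We replace $K_{\rm m}$ by clouds. Consider the levels
$s_j=\epsilon\tau\theta^{-j}$, $j\ge0$, that do not exceed $\tau/\epsilon$.
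Their number depends only on $\epsilon$. Let $m_j$ eigenvalues of $K_{\rm m}$
lie in $[s_j,s_j/\theta)$. By Eq.\ (\ref{window}), Lemma \ref{cloud} applies
with $t_j=\theta^2s_j$. Since $t_j\to\infty$, Chebyshev's inequality shows
that this cloud eventually has at least $\theta R^2$ eigenvalues above
$\theta^3s_j$. Take $\lceil m_j/(\theta R^2)\rceil$ distant copies for each
$j$. The ordered eigenvalues of the direct sum dominate those of
$\theta^4K_{\rm m}$. The number of points used is at most
\begin{equation*}
\sum_j\left(\theta s_jm_j+t_jR^2\right)\le\theta\Tr K_{\rm m}+o(n).
\end{equation*}

Let the remaining $p$ points be isolated. Since
$\Tr K_{\rm m}+\Tr K_{\rm s}\le n$, we have
$p\ge\theta\Tr K_{\rm s}+\epsilon n-o(n)$. Eventually, therefore,
$p-m>\theta^4\Tr K_{\rm s}$. Monotonicity, Eq.\ (\ref{replace}), and scaling
now give
\begin{equation}
C_3\ge\cC(\theta^4K_{\rm m}\oplus I_p,\theta^4K_{\rm m})
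\ge\cC(\theta^4K_{\rm m}\oplus\theta^4K_{\rm s},\theta^4K_{\rm m})
\ge\theta^8\,\cC(K_{\rm m}\oplus K_{\rm s},K_{\rm m}).
\end{equation}
Combine this with Eqs.\ (\ref{cstar}) and (\ref{trim}), pass to the limit, and
then let $\epsilon\to0$. We obtain $\liminf C_3/C_*\ge1$. Since $C_3\le C_*$,
Eq.\ (\ref{lossless}) follows.

\subsection{Proof of Theorem \ref{th3}(b)}

Let $r_j\ge d$ be the distance from a point of a $d$-separated array to its
$j$th nearest neighbor. Comparing the volumes of disjoint balls gives
$(j+1)(d/2)^3\le(3r_j/2)^3$, so that $r_j\ge dj^{1/3}/3$. Therefore
\begin{equation}
\sum_{y\ne x}K_{xy}^2\le\frac9{d^2}\sum_{j=1}^nj^{-2/3}e^{-dj^{1/3}/3\ell}
\le\frac{27}{d^2}\int_0^{n^{1/3}}e^{-zd/3\ell}\,\mathrm{d}z\le81b,
\qquad b=\min\left\{\frac{n^{1/3}}{d^2},\frac{\ell}{d^3}\right\}.
\end{equation}
Thus $\|K-I\|_F^2\le81nb$. Using $K\preceq I+(K-I)_+$, subadditivity, and Eq.\
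(\ref{norms}), we find
\begin{equation}
C_3\le n\rho+n\sqrt\rho\,\left(81b\sqrt\rho\right)^{1/3}.
\end{equation}
For $d\ge d_{\rm c}$, Eq.\ (\ref{dc}) gives $b\sqrt\rho\le(d_{\rm c}/d)^2$.
Since $81^{1/3}<5$, this proves Eq.\ (\ref{converse}).

\end{document}
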